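# Optimal $K$-ary Partitioning for Three Classes in $N^{O(K^{1-\delta})}$ Operations

Claude

*Autonomous unpublished manuscript*

***Abstract*—To split a tree node on a categorical feature, one groups the $N$ outcomes of the feature into $K$ bins of least average impurity. Chou proved that an optimal grouping obeys a nearest neighbor condition. For a fixed number of classes, this leads to a search of size $N^{O(K)}$. We consider three classes, or two regression variables, with an arbitrary concave impurity function. We show that a globally optimal partition can be found with $N^{O(K^{1-\delta})}$ real arithmetic operations and impurity evaluations, where $\delta>0$ is a very small absolute constant. The best earlier bound known to us is $N^{o(K)}$, for the squared error. We also show that a power of $K$ above the square root is unavoidable in this generality: for infinitely many $K$, a deterministic algorithm that learns the impurity function only by evaluating it needs $N^{\Omega(K^{0.6})}$ evaluations as $N$ grows.**

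***Index Terms*—Clustering, decision trees, impurity, $K$-means, planar separators.**

## I. Introduction

A classification or regression tree is usually grown one node at a time. When the feature tested at a node has $N$ unordered outcomes and the node is to have $K$ children, the designer must decide which outcomes go to which child. The aim is to minimize the average impurity of the children, and there are about $K^N$ assignments to choose from.

As an example, suppose that the feature is a postal code and that the class is one of three responses to a survey. Each code is then a weighted point in the triangle of probability vectors. With the Gini index as the impurity, the task is weighted $K$-means clustering in the plane. With the entropy, it is the design of a $K$-level quantizer that retains the most information about the response.

In 1958, Fisher showed that an optimal least squares partition of a line consists of intervals [2]. In 1984, Breiman *et al.* obtained the corresponding result for binary splits with two classes [3]. In 1991, Chou proved for any loss and any $K$ that an optimal partition sends each outcome to its nearest centroid, with distance measured by a divergence [1]. His algorithm finds a local optimum. For concave impurities the optimal bins can be separated by hyperplanes [4], and so a global optimum can be found in $N^{O(K)}$ operations in any fixed dimension [5], [6].

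With two classes, dynamic programming removes $K$ from the exponent [7]. With three classes the problem is NP-hard, since it includes planar $K$-means [8]. If the centers in planar $K$-means must come from a list of $m$ candidates, the separator method of Marx and Pilipczuk [9] takes time $(N+m)^{O(\sqrt K)}$ [10]. No short list is available in general, because a centroid depends on every side of its cell. In December 2026, an algorithm with running time $N^{o(K)}$ was announced for planar $K$-means without a list [11]. Bounds subexponential in $N$ appear in [12], [13].

This paper proves two results for three classes or two regression variables.

1) For every concave impurity, an optimal partition can be found with $N^{O(K^{1-\delta})}$ real arithmetic operations and impurity evaluations, for an absolute constant $\delta>0$. To our knowledge this is new even for planar $K$-means.

2) If the impurity is available only through evaluations, no deterministic algorithm achieves $F(K)N^{o(K^{0.6})}$, for any function $F$. In particular, the square root exponent of [10] does not extend to Chou's setting of arbitrary losses.

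Several of our devices have appeared before. Cells are cut into fans of triangles in [11], where the point sets of regions are guessed in place of centers. Tan [12] replaces unknown centers by parameters in which the cost is affine, and exploits a gap between two thresholds. We use these ideas to save a constant fraction of the exponent. The new step in the algorithm is a hierarchy of planar graphs in which this saving can be repeated at each of about $\log K$ scales.

Section II fixes the notation and proves a strict form of the nearest neighbor condition. Section III derives the algorithm, and Section IV the lower bound. Section V concludes. Two lemmas on planar graphs are proved in the Appendix.

## II. Impurity and Nearest Neighbor Cells

Let $A$ be the set of $N$ outcomes, which we call *letters*. A letter $x$ has probability $w(x)>0$ and conditional mean $\mu(x)=E[Y\mid X=x]$, a point of the plane. In classification, $Y$ is the class indicator vector. For nonempty $B\subseteq A$, let $w(B)$ be its probability and $\mu(B)$ its weighted mean. Given a concave function $\phi$ on a convex set containing the points $\mu(x)$, put

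$$\Phi(B)=w(B)\,\phi(\mu(B)),\qquad \Phi(\emptyset)=0.$$

The problem is to partition $A$ into at most $K$ bins $A_k$ so as to minimize $\sum_k\Phi(A_k)$.

This covers every loss $\ell(y,\hat y)=\ell_0(y,\hat y)+\ell_1(y)$ with $\ell_0$ affine in $y$, on taking $\phi(\mu)=\min_{\hat y}\ell_0(\mu,\hat y)$; see [1, Sec. II]. The squared error has this form, as does every loss for three classes. We charge one unit for an arithmetic operation, a comparison, or an evaluation of $\phi$.

For an affine function $\lambda$ on the plane, write $\lambda[B]=\sum_{x\in B}w(x)\lambda(\mu(x))$. Only the values of $\phi$ at the finitely many points $\mu(B)$ matter, and their concave envelope is polyhedral. Hence for each nonempty $B$ there is an affine function that is at least $\phi$ at all these points and equals $\phi$ at $\mu(B)$. Choose such a function for each bin, and send each letter to the first bin whose function is least at it. The impurity does not increase, and letters with equal means end up together. We may therefore merge such letters in advance. Assume from now on that the means are distinct and $N\ge2$.

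To deal with ties, put

$$\Phi_\eta(B)=\Phi(B)-\eta\,w(B)\|\mu(B)\|^2.$$

Fix $\eta>0$ so small that every partition optimal for $\Phi_\eta$ is optimal for $\Phi$. The algorithm will not need to know $\eta$. Adding the tangent of $-\eta\|\mu\|^2$ at $\mu(B)$ to the affine function above gives an affine $\lambda_B$ with

$$\Phi_\eta(B')\le\lambda_B[B']\quad\text{for all }B'\subseteq A, \tag{1}$$

where equality holds if and only if $B'$ is empty or $\mu(B')=\mu(B)$.

A *labeling* is a map $\alpha:A\to A$ with at most $K$ values, each of which is a fixed point. Thus each bin is named by one of its own letters. Throughout Section III, $\alpha$ is the lexicographically first labeling optimal for $\Phi_\eta$. We identify a bin with its name $k$ and write $\lambda_k$ for its affine function.

Chou's condition holds strictly for $\alpha$:

$$\alpha(x)=k\ \Longrightarrow\ \lambda_k(\mu(x))<\lambda_l(\mu(x))\quad\text{for every bin }l\ne k. \tag{2}$$

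Suppose that it fails, and move $x$ from $k$ to $l$. By (1) the cost does not increase, so optimality forces equality in (1) for both new bins. Then both old bins have mean $\mu(x)$, and merging them costs nothing. The merged bin contains a letter away from its mean. By (1), splitting off that letter strictly lowers the cost, which is a contradiction.

Choose a triangle with all the points $\mu(x)$ in its interior. The *cell* of bin $k$ is the part of this triangle where $\lambda_k$ is least. The cells are convex polygons that tile the triangle, and by (2) each letter is interior to its own cell.

## III. Optimal Partitioning

A *fragment* is a map from a subset of $A$ into $A$. We will build lists of fragments $\mathcal L_0\subseteq\mathcal L_1\subseteq\cdots$ that contain the restrictions of $\alpha$ to larger and larger regions. The regions belong to the analysis only. The algorithm never sees them.

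### A. Triangles and Shadows

Join an interior point of each cell to all the vertices on its boundary. The resulting triangles form the *fan* of the bin. Surround the tiled triangle by a larger one, and triangulate the space between them without adding vertices. By Euler's formula there are $O(K)$ triangles in all. After a small generic translation of this figure, each letter is interior to a triangle of its own fan, and no letter lies on a vertical line through a vertex.

For a set $Q$ of triangles, let $S(Q)$ be the set of letters in them. A *cut side* of $Q$ is a side shared by a triangle in $Q$ and a triangle outside $Q$. Let $\operatorname{cut}(Q)$ be the number of cut sides.

The *shadow* of a side is the set of letters vertically below it. Every shadow is cut from $A$ by a vertical strip and a half-plane. There are $O(N^4)$ sets of this kind, and they can be listed in polynomial time. We will use two facts.

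- $S(Q)$ is the symmetric difference of at most $\operatorname{cut}(Q)+3$ shadows. This follows by counting crossings along an upward ray; the 3 accounts for the outer sides.
- At most $\operatorname{cut}(Q)$ bins have letters both inside and outside $S(Q)$, since the fan of each such bin contains a cut side in its interior.

### B. Levels

A *level* is a simple planar graph $H$. Some of its vertices, called *blocks*, carry sets of triangles, which may overlap or be empty. The other vertices are bins, and no two bins are adjacent. We require the following.

- **(L1)** For each triangle, the blocks containing it form a nonempty connected subgraph.
- **(L2)** Any two triangles with a common side lie in some pair of equal or adjacent blocks.
- **(L3)** If a bin is a vertex, its fan is covered by its neighbors. Otherwise its fan is covered by one block or by two adjacent blocks.

The first level $H_0$ has one block for each triangle and one vertex for each bin. Triangles with a common side are adjacent, and each bin is adjacent to the triangles of its fan. This graph is planar and has at most $C_0K$ vertices, where $C_0$ is an absolute constant.

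To coarsen a level we group the faces of a plane triangulation into *clusters*. Let $V(C)$ be the set of vertices on the faces of a cluster $C$. A vertex of $V(C)$ is *exposed* if it also lies on a face outside $C$, and *interior* otherwise. All neighbors of an interior vertex belong to $V(C)$. The Appendix proves the following two lemmas.

*Lemma 1 (Clusters):* There is an absolute constant $C_1\ge1$ with the following property. Let $q\ge2$ be an integer and $s=q^6$. The faces of a simple plane triangulation with $n\ge s$ vertices can be partitioned into at most $C_1n/(3s)$ clusters. Each cluster is connected in the dual graph, has at most $3s$ faces, and has at most $9q^5$ exposed vertices.

*Lemma 2 (Groups):* For each $\gamma\in(0,1)$ there is a constant $r^*$ with the following property. Consider a simple planar graph with at most $\nu$ vertices, each a block or a bin, in which no two bins are adjacent. There exist a positive integer $r\le r^*$, a set $X$ of at most $\gamma\nu$ blocks, a set $\Gamma$ of at most $\gamma\nu/r$ bins, and a partition of the blocks outside $X$ into groups of size at most $r$, such that:

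- (a) adjacent blocks outside $X$ are in the same group;
- (b) for each bin outside $\Gamma$, all its neighbors outside $X$ are in one group.

Fix $\gamma=1/(370C_1)$, take $r^*$ from Lemma 2, and choose $q$ so that $r^*\le\gamma q$. Put

$$s=q^6,\qquad b=s/C_1,\qquad c_j=3(b/2)^j.$$

The numbers $\gamma$, $s$ and $b$ are absolute constants, and $b/2=185\gamma s>1$. We now construct levels $H_j$ that have at most $C_0Kb^{-j}$ vertices and whose blocks have at most $c_j$ cut sides. Both bounds hold for $H_0$.

If $H_j$ has fewer than $s$ vertices, we stop. Otherwise, add edges to obtain a plane triangulation and apply Lemma 1. For each cluster $C$, let $Q(C)$ be the union of all blocks in $V(C)$.

The incidence graph between clusters and vertices of $H_j$ is planar. To see this, put a node in each face, join it to the three corners and to the nodes of the three neighboring faces, and contract each cluster. We obtain $H_{j+1}$ from this incidence graph as follows. Each cluster $C$ becomes the block $Q(C)$. An old vertex is deleted if it lies on one cluster, replaced by an edge if it lies on two, and kept if it lies on three or more. Repeated edges are removed.

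If there are $p$ clusters and $p'$ kept vertices, the edge bound for bipartite planar graphs gives $3p'\le2(p+p')$. Hence $H_{j+1}$ has at most $3p\le|V(H_j)|/b$ vertices.

The clusters on which an old vertex lies, together with that vertex if it is kept, form a connected subgraph of $H_{j+1}$. Moreover, adjacent old vertices share a cluster. These two facts give (L1) and (L2). They also give (L3): the fan of a bin that was a vertex is covered by the clusters on which that vertex lies, and any other fan is now inside one block.

It remains to bound the cut. By (L1),

$$\text{if a triangle of }Q(C)\text{ lies in no exposed block, every block containing it is interior to }C. \tag{3}$$

By (L2), all triangles adjacent to such a triangle are in $Q(C)$. So each cut side of $Q(C)$ is a cut side of an exposed block, and

$$\operatorname{cut}(Q(C))\le9q^5c_j\le c_{j+1}.$$

### C. Recovering a Block

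Suppose that $\mathcal L_j$ contains the empty fragment and the restriction of $\alpha$ to $S(Q)$ for every block $Q$ of $H_j$. The restriction to $S(Q(C))$ is a union of at most $9s$ members of $\mathcal L_j$. We show that only a small fraction of these members need be guessed.

Apply Lemma 2, with $\nu=9s$, to the subgraph of $H_j$ induced by $V(C)$. Move the exposed blocks into $X$ and the exposed bins into $\Gamma$. Properties (a) and (b) persist. Since $q^5r^*\le\gamma s$,

$$|X|\le18\gamma s,\qquad r|\Gamma|\le18\gamma s,\qquad r\le\gamma s. \tag{4}$$

Let $\sigma$ be the restriction of $\alpha$ to the letters in the blocks of $X$. Let $R_i$ be the set of triangles that lie in a block of group $i$ and in no block of $X$. By (3), (L1) and (a), every block containing a triangle of $R_i$ belongs to group $i$. Thus the $R_i$ are disjoint, and together with the blocks of $X$ they cover $Q(C)$.

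We claim that if the fan of a bin $k\notin\Gamma$ meets $R_i$, then it is covered by $R_i$ and the blocks of $X$.

- Suppose that $k$ is a vertex. By (L3) it has a neighbor in group $i$. That neighbor is interior, so $k\in V(C)$. Since $k\notin\Gamma$, it too is interior. By (b), each of its neighbors is in group $i$ or in $X$.
- Suppose that $k$ is not a vertex. One of the blocks supplied by (L3) is in group $i$. The other, if present, is in $V(C)$, and by (a) it is in group $i$ or in $X$.

In both cases the claim follows.

Put $S_i=S(R_i)$. Let $O_i$ be the set of bins with letters both inside and outside $S_i$, and let $k_i$ be the number of bins contained in $S_i$. The claim shows that

$$\alpha^{-1}(k)\setminus S_i=\sigma^{-1}(k)\qquad\text{for }k\in O_i\setminus\Gamma. \tag{5}$$

We call $r$, $\Gamma$ and the triples $(S_i,O_i,k_i)$ the *outline* of the cluster. Each cut side of $R_i$ is a cut side of a block in $V(C)$, and it serves at most two values of $i$. Therefore $\sum_i\operatorname{cut}(R_i)\le18sc_j$. By Section III-A, the outline can be written as a string of $O(sc_j)$ shadows, letters and punctuation marks. It thus belongs to an explicit family of at most $N^{C_2sc_j}$ outlines, each with at most $9s$ groups, where $C_2$ is an absolute constant.

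A *candidate* for group $i$ is a map $\tau:S_i\to A$ such that:

1) $\tau$ is the restriction of a consistent union of at most $r$ members of $\mathcal L_j$;
2) $\tau$ fixes every letter of $O_i\cap S_i$;
3) $\tau$ has at most $k_i$ values outside $O_i$, and each of them is a fixed point of $\tau$.

The restriction $\alpha_i$ of $\alpha$ to $S_i$ is a candidate. Define

$$F_i(\tau)=\sum_{k\notin O_i}\Phi_\eta(\tau^{-1}(k))+\sum_{k\in O_i\setminus\Gamma}\Phi_\eta\big(\tau^{-1}(k)\cup\sigma^{-1}(k)\big)+\sum_{k\in O_i\cap\Gamma}\lambda_k[\tau^{-1}(k)]. \tag{6}$$

Let $\alpha'$ agree with a candidate $\tau$ on $S_i$ and with $\alpha$ elsewhere. A letter of $S_i\setminus O_i$ is never a value of $\alpha$ outside $S_i$, because every bin contains its own name. Together with conditions 2) and 3), this shows that $\alpha'$ is a labeling.

By (5), the first two sums in (6) record the changes in their bins exactly. By (1), the third sum bounds the changes in its bins from above. Consequently, with costs measured by $\Phi_\eta$,

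$$0\le\operatorname{cost}(\alpha')-\operatorname{cost}(\alpha)\le F_i(\tau)-F_i(\alpha_i).$$

If the right side is zero, then $\alpha'$ is optimal and so does not precede $\alpha$. Hence *$\alpha_i$ is the lexicographically first candidate minimizing $F_i$.*

Given $\sigma$ and the outline, the only unknowns in (6) are $\eta$ and the coefficients of $\lambda_k$ for $k\in\Gamma$. These are $d=3|\Gamma|+1$ real numbers, shared by all groups, and each $F_i(\tau)$ is affine in them. The minimizing candidates of all groups are therefore determined by the signs of the affine functions

$$F_i(\tau)-F_i(\tau'), \tag{7}$$

where $i$ ranges over the groups and $\tau,\tau'$ over their candidates.

A family of $h$ affine functions on $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d$ sign patterns. For bounded $d$, these can be listed in $h^{O(d)}$ operations by constructing the arrangement [16]. Here $d$ is bounded by an absolute constant.

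### D. The Algorithm

Let $J=\lfloor\log_b(C_0K)\rfloor$.

*Algorithm (Exact Partitioning):*

1) Let $\mathcal L_0$ consist of the empty fragment and all constant maps whose domain is a symmetric difference of at most three of the sets listed in Section III-A.

2) For $j=0,\ldots,J-1$, start $\mathcal L_{j+1}$ as a copy of $\mathcal L_j$. Try every consistent union $\sigma$ of at most $18\gamma s$ members of $\mathcal L_j$, every outline in the family above with $r\le\gamma s$ and $r|\Gamma|\le18\gamma s$, and every sign pattern of (7). Select the first minimizing candidate in each group. If all groups have candidates, and these are consistent with $\sigma$ and with one another, add their union with $\sigma$ to $\mathcal L_{j+1}$.

3) Among the labelings that are unions of at most $s$ members of $\mathcal L_J$, return one of least impurity.

By induction and Section III-C, $\mathcal L_j$ contains the restriction of $\alpha$ to every block of $H_j$. The last level has index at most $J$ and fewer than $s$ blocks, which cover all triangles. So $\alpha$ is among the labelings examined in step 3), and the output is optimal.

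We now bound the lists. Put $u_j=u_0(b/2)^j$, where the absolute constant $u_0$ is so large that

$$|\mathcal L_0|\le N^{u_0},\qquad 2^{u_0}\ge19s,\qquad \gamma u_0\ge3C_2.$$

Suppose that $|\mathcal L_j|\le N^{u_j}$. There are at most $N^{18\gamma su_j}$ choices of $\sigma$, and at most $N^{C_2sc_j}\le N^{\gamma su_j}$ outlines. Each group has at most $N^{ru_j}$ candidates, so (7) contains $h\le9sN^{2ru_j}$ functions. By (4), the number of sign patterns is at most

$$(2h+1)^d\le N^{3ru_j(3|\Gamma|+1)}\le N^{165\gamma su_j}.$$

It follows that

$$|\mathcal L_{j+1}|\le N^{u_j}+N^{184\gamma su_j}\le N^{185\gamma su_j}=N^{u_{j+1}}.$$

Since $s$ is a constant, the whole algorithm takes $N^{O(u_J)}$ operations. Finally,

$$u_J\le u_0(C_0K)^{1-\delta},\qquad \delta=1/\log_2b.$$

This establishes the main result.

*Theorem 1 (Exact Partitioning):* There is an absolute constant $\delta>0$ with the following property. For $N$ weighted letters with means in the plane, any $K$, and any concave impurity function $\phi$, a minimum impurity partition into at most $K$ bins can be found deterministically with $N^{O(K^{1-\delta})}$ real arithmetic operations, comparisons and evaluations of $\phi$. The implied constant does not depend on $\phi$ or on the data.

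For the squared error or the Gini index with rational data, the numbers needed are sums of polynomially many rationals of polynomial length, and determinants of bounded order in such sums. The bound then holds for bit operations as well, up to a factor polynomial in the input length. For the entropy we claim it only in the real arithmetic model.

## IV. A Lower Bound for Arbitrary Losses

Planar separators suggest that the exponent should be $\sqrt K$. We now show that this is false for general losses, by constructing an instance with many optimal partitions, each of which an algorithm must rule out as a possible strict winner.

### A. Networks

Fix an integer $D\ge2$. A *network* has two kinds of variables. A *register* $y$ ranges over a finite subset of $\mathbb R^2$. A *digit* $t$ ranges over $\{0,\ldots,D-1\}$ and is attached to two different registers. The *energy* is a sum of arbitrary functions of single variables and of terms $tf(y)$, where $t$ is attached to $y$ and $f$ is linear. The graph of the network has the registers as vertices and the digits as edges.

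Let $y,y'$ be registers, and let $f,f'$ be linear functions such that $f(y)$ always lies in $\{0,\ldots,D^{4^j}-1\}$. We claim that there is a network with $10^j$ digits and $2(10^j-1)/9$ further registers such that:

- its graph is planar even after an edge $yy'$ is added;
- its energy, minimized over all variables except $y$ and $y'$, equals $f(y)f'(y')$.

Put $P=1+\max|f'(y')|$. For $j=0$, use one digit with energy $P(t-f(y))^2+tf'(y')$. The minimum occurs at $t=f(y)$.

For $j\ge1$, put $m=D^{4^{j-1}}$. Introduce registers $(a_0,a_1)$ and $(a_2,a_3)$, each ranging over $\{0,\ldots,m-1\}^2$. Let

$$e_1=a_0+ma_1,\qquad e_2=m^2a_2+m^3a_3,\qquad e=e_1+e_2,$$

and consider

$$P(e-f(y))^2+ef'(y'). \tag{8}$$

Its minimum occurs at $e=f(y)$ and has the required value.

Apart from functions of single registers, (8) is a sum of ten products. Four have the form $a_if(y)$, four the form $a_if'(y')$, and two are $a_2e_1$ and $a_3e_1$, all with constant coefficients. Each product has a factor in $\{0,\ldots,m-1\}$, so induction supplies a network for it. These ten networks replace parallel copies of five edges of the complete graph on the four registers. The sixth edge is $yy'$, so planarity is preserved. The counts of digits and registers follow, and the claim is proved.

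Now fix $j\ge1$ and put $B=D^{4^j}$. Apply the construction with $y=(a,0)$ for $0\le a<B$, with $f(y)=a$, with a single value for $y'$, and with $f'=0$. Then $P=1$, and

$$\text{the energy is at least }(e-a)^2\text{, and for every }a\text{ its minimum is }0. \tag{9}$$

### B. From a Network to a Loss Function

Replace each digit by a path of four *copies* $t_1,t_2,t_3,t_4$. Join $t_1,t_2$ to the first register of the digit and $t_3,t_4$ to the second. The result is a simple planar graph on

$$K=2+2(10^j-1)/9+4\cdot10^j$$

vertices, so $4\cdot10^j\le K\le5\cdot10^j$.

Add one more vertex and complete the graph to a triangulation. Steinitz's theorem says that every simple 3-connected planar graph is the graph of a 3-polytope [17, Ch. 4]. Applied to the dual of our triangulation, it gives a polytope whose facets have the prescribed adjacencies. The Schlegel diagram based at the extra facet is a regular subdivision, that is, its cells are the domains of linearity of a convex piecewise affine function [17, Ch. 5]. Changing signs, we obtain affine functions $\lambda^0_v$, one for each of the $K$ vertices. The cell in which $\lambda_v^0$ is least has nonempty interior, and the cells of adjacent vertices share a side.

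Call a side between a copy and a register a *port*, and a side between consecutive copies a *rung*. We make the following choices.

1) For each copy $v$, choose a line through the interior of its cell that crosses each of its one or two rungs at a relative interior point. The two lines crossing a rung are to cross it at different points. Choose a point $o_v$ on the line and interior to the cell. Choose a point $p_v$ in the relative interior of its port and off the line.

2) For each register $v$, choose an interior point $o_v$ of its cell that is not collinear with any two of its port points. If copies $1,2$ of a digit are attached to this register, their linear function can then be written
$$f(y)=\beta_1\langle y,p_1-o_v\rangle+\beta_2\langle y,p_2-o_v\rangle.$$
The same holds for copies $3,4$. This assigns a coefficient $\beta_v$ to every copy.

3) For each copy $v$, let $\psi_v$ be a nonconstant affine function vanishing on its line, with $\beta_v\psi_v(p_v)\ge0$. Along a rung between $v$ and $v'$, the product $\psi_v\psi_{v'}$ changes sign. Choose a relative interior point $p$ where it is negative. Rescale the $\psi$'s by positive factors along each path, so that $\psi_v(p)=-\psi_{v'}(p)$ at each chosen rung point.

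Extend the energy to the copies as follows. Replace $tf(y)$ by the two terms $\beta_it_i\langle y,p_i-o_v\rangle$, use $t_1$ in the single variable terms, and add $P'\sum_i(t_i-t_{i+1})^2$ for each path. For $P'$ large enough, (9) remains true.

Each vertex $v$ now receives a family of affine functions, one for each value of its variable:

$$\lambda_v^0+\varepsilon\,(\pi_v+g_v/W). \tag{10}$$

Here $\pi_v=t\psi_v$ for a copy with value $t$, and $\pi_v=\kappa\langle y,\,\cdot-o_v\rangle$ for a register with value $y$. The number $g_v$ depends on the value. The constants $\kappa,W,\varepsilon>0$ and the $g_v$ are fixed below.

Let $\phi$ be the minimum of all the functions (10). For any letters, the least impurity with $K$ bins equals the least value of

$$\sum_xw(x)\min_{\lambda\in\Lambda}\lambda(\mu(x)) \tag{11}$$

over sets $\Lambda$ of at most $K$ of these functions.

Place a letter of weight $W$ at each $o_v$. The remaining letters will have weights independent of $W$ and $\varepsilon$. If $\Lambda$ omits a family, (11) incurs an excess that stays positive as $\varepsilon\to0$. So for small $\varepsilon$ an optimal $\Lambda$ has exactly one member of each family, and it amounts to an assignment of the variables. The letter at $o_v$ then contributes a constant plus $\varepsilon g_v$.

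Let $p$ be a chosen port or rung point between cells $v$ and $v'$. Place a letter of weight $w$ within $O(\varepsilon)$ of $p$, at a point where $\lambda^0_{v'}-\lambda^0_v=\varepsilon h$. Up to a term independent of the assignment, it contributes

$$\varepsilon w\big(\pi_{v'}(p)+\min\{\Delta,h\}+O(1/W)+O(\varepsilon)\big),\qquad \Delta=\pi_v(p)-\pi_{v'}(p).$$

By using one letter for each breakpoint, we can thus realize any concave piecewise affine function $\Psi(\Delta)$, up to single variable terms and the stated errors. We use two such functions.

*At a port*, with $v$ the copy, $\Delta=t\psi_v(p)-\kappa z$, where $z=\langle y,p-o_{v'}\rangle$. Fix $\kappa$ so small that $\kappa|z|<|\psi_v(p)|/2$ at all ports for all values. Give $\Psi$ the breakpoints $(i+\frac12)\psi_v(p)$ for $0\le i\le D-2$, and the slope $-\beta_vi/\kappa$ on the piece containing $i\psi_v(p)$. It is concave because $\beta_v\psi_v(p)\ge0$, and

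$$\Psi(\Delta)=\Psi(t\psi_v(p))+\beta_vtz.$$

*At a rung*, $\Delta=(t+t')\psi_v(p)$. Let $\Psi$ interpolate $-P'(t+t')^2$ at the $2D-1$ possible values. This differs from $P'(t-t')^2$ by single variable terms.

Choose the $g_v$ to supply all single variable terms of the energy and to cancel the unwanted ones. Take $W$ large and then $\varepsilon$ small. After subtracting a constant and dividing by $\varepsilon$, the cost (11) of each assignment differs from its energy by less than $1/8$. The estimate can be kept when the $g_v$ change by at most $1/4$. The number of letters is at most $K+10D\cdot10^j\le3DK$, and it tends to infinity with $D$.

Finally, we make the ties exact. For each value $a$ of the register $y=(a,0)$, add $\theta_a\in[-\frac14,\frac14]$ to the corresponding $g_v$. The least normalized cost of an assignment with this value $a$ depends continuously on $\theta_a$, and on no other $\theta_{a'}$. By (9), it is negative at $-\frac14$ and positive at $\frac14$. Choose $\theta_a$ to make it zero. Then every $a$ occurs in an optimal assignment, while an assignment with $e\ne a$ has normalized cost at least $1-\frac14-\frac18$ and is not optimal.

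We may normalize the weights and map the letters affinely into the probability triangle. Then $\phi$ is the impurity of a three-class loss with finitely many output labels: the loss of label $\lambda$ on a class is the value of $\lambda$ at the corresponding corner.

### C. The Number of Evaluations

For each $a$, fix an optimal assignment with that value, and the partition that it induces. Let $\lambda_a$ be the function used for the register $y$, and let $\mu_a$ be the mean of its bin. This bin is nonempty, since it contains the heavy letter of the register. Then

$$\lambda_a(\mu_a)=\phi(\mu_a),\qquad \lambda_{a'}(\mu_a)>\phi(\mu_a)\quad\text{for }a'\ne a. \tag{12}$$

The equality follows from optimality. If the inequality failed, replacing $\lambda_a$ by $\lambda_{a'}$ would give an optimal assignment with $e=a\ne a'$.

Run a deterministic algorithm on this instance. Let $Z$ consist of the points at which it evaluates $\phi$ and the at most $K$ means of its output bins. Say that a set $Z'\subseteq Z$ of at most three points *certifies* $a$ if there are positive weights $\omega_z$, summing to one, with

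$$\mu_a=\sum_{z\in Z'}\omega_zz,\qquad \phi(\mu_a)=\sum_{z\in Z'}\omega_z\phi(z).$$

In that case $\lambda_a=\phi$ on $Z'$, because $\lambda_a\ge\phi$ everywhere. If $Z'$ also certified some $a'\ne a$, we would have $\lambda_a(\mu_{a'})=\phi(\mu_{a'})$, contrary to (12). So if $|Z|^3<B$, some $a$ is uncertified.

For this $a$, consider the linear program that maximizes $\sum_z\omega_z\phi(z)$ over all expressions of $\mu_a$ as a convex combination of points of $Z$. A basic solution uses at most three points. By concavity, the program is therefore infeasible or has value less than $\phi(\mu_a)$. In either case, duality gives an affine $\lambda$ with $\lambda\ge\phi$ on $Z$ and $\lambda(\mu_a)<\phi(\mu_a)$.

The impurity $\min\{\phi,\lambda\}$ agrees with $\phi$ on $Z$. The algorithm returns the same partition for it, at the same cost. But the partition belonging to $a$ now costs less than the old optimum, so the algorithm is wrong.

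A correct algorithm thus makes at least $B^{1/3}-K$ evaluations. We have $D\ge N/(3K)$ and

$$4^j/3\ge(K/5)^{\log_{10}4}/3\ge K^{0.6}/8,$$

which gives the following.

*Theorem 2 (Evaluation Bound):* For infinitely many $K$, and for arbitrarily large $N$ given $K$, there is a three-class instance with the following property. Every deterministic algorithm that accesses $\phi$ only by evaluation, and that finds an optimal $K$-ary partition for every loss with finitely many output labels, makes at least

$$\left(\frac{N}{3K}\right)^{K^{0.6}/8}-K$$

evaluations on it.

The bound also holds if each evaluation returns a minimizing label, as a centroid computation does in [1]. The labels returned at points of $Z$ remain minimizing after $\lambda$ is added.

## V. Summary and Conclusion

The nearest neighbor condition describes an optimal partition by $O(K)$ parameters, and the classical exact algorithms search over all of them. For three classes or two regression variables, we showed that the exponent can be reduced to $O(K^{1-\delta})$ for every concave impurity. At each scale a small fraction of the partition is guessed, and the rest is recovered by optimizing small regions against affine costs. We also showed that, when the impurity is given by evaluations, the exponent of a deterministic algorithm cannot be reduced to $o(K^{0.6})$.

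The results have three limitations. Our $\delta$ is extremely small, so the algorithm is of theoretical interest only, and the best power of $K$ is located only between $\log_{10}4\approx0.602$ and $1-\delta$. The lower bound uses a specially constructed loss, and leaves open whether the exponent $\sqrt K$ is attainable for the squared error or the entropy on unrestricted data. Lastly, the algorithm depends on planarity and says nothing about four or more classes.

## Appendix: Two Lemmas on Planar Graphs

We use the following theorem of Lipton and Tarjan [14]. There is an absolute constant $c\ge1$ such that, for every $\rho\ge1$, every planar graph with $m$ vertices has a set of at most $cm/\sqrt\rho$ vertices whose removal leaves components of size at most $\rho$. Lemma 1 is a variant of the divisions of Frederickson [15], with connected clusters.

*Proof of Lemma 1*

A tree of maximum degree three with at least $z$ vertices can be split into subtrees with between $z$ and $3z$ vertices each. To do so, root it at a leaf and repeatedly detach a minimal rooted subtree with at least $z$ vertices. Such a subtree has fewer than $2z$ vertices. Add the final remainder to the last subtree detached.

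The dual of the triangulation is connected, planar and cubic, with $m=2n-4\ge s$ vertices. Apply the separator theorem with $\rho=q^4$. Call the resulting components, and the removed vertices taken singly, *parts*. At most $3cm/q^2$ edges join different parts.

Take a spanning tree of the dual that contains a spanning tree of each part, and split it with $z=s$. This deletes fewer than $m/s$ tree edges. An edge inside a part can join different subtrees only if that part contains a deleted tree edge, and a part has at most $2q^4$ edges. Hence at most $(3c+2)m/q^2$ edges join different subtrees.

At most $2(3c+2)m/q^7$ subtrees meet more than $q^5$ of these edges. Split each of them again, with $z=q^5$, into at most $3q$ subtrees. The clusters are the resulting subtrees, and there are at most $(18c+13)m/s$ of them.

A cluster from the second splitting has at most $3q^5$ faces, and so at most $9q^5$ vertices. Any other cluster has at most $q^5$ boundary edges, and so at most $2q^5$ exposed vertices. The lemma follows with $C_1=108c+78$. ∎

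*Proof of Lemma 2*

Define

$$T_0=1,\qquad r_i=\lceil(2cT_i/\gamma)^2\rceil,\qquad T_{i+1}=3r_i/\gamma,\qquad r^*=r_{\lceil6/\gamma\rceil}.$$

The degrees of the bins sum to at most $3\nu$. Hence, for some $i<\lceil6/\gamma\rceil$, the bins with degree in $(T_i,T_{i+1}]$ have total degree at most $\gamma\nu/2$. Put $r=r_i$, and let $\Gamma$ be the set of bins of degree greater than $T_{i+1}$. Then $|\Gamma|\le3\nu/T_{i+1}=\gamma\nu/r$.

The separator theorem gives a set $Z$ of at most $c\nu/\sqrt r\le\gamma\nu/(2T_i)$ vertices whose removal leaves components of size at most $r$. Let $X$ consist of:

- the blocks in $Z$;
- the neighbors of the bins in $Z$ of degree at most $T_i$;
- the neighbors of all bins with degree in $(T_i,T_{i+1}]$.

Then $|X|\le T_i|Z|+\gamma\nu/2\le\gamma\nu$. Group the blocks outside $X$ by their components after removal of $Z$. Property (a) is immediate. For (b), a bin outside $\Gamma$ either lies in $Z$, in which case all its neighbors are in $X$, or lies in a component that contains all its neighbors outside $X$. ∎
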